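\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par{\it Proof:}}{ $\Box$\par\bigskip}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Esp}{E_{\mathrm{sp}}}

\begin{document}
\title{The Exact Capacity and Sphere-Packing Exponent of the Laplace Noise Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the capacity, the capacity-achieving input and the sphere-packing exponent of the discrete-time memoryless additive Laplace noise channel, at every signal-to-noise ratio, under each of three input constraints: average absolute value, average power, and peak amplitude. The answers are explicit up to at most three scalar parameters. Together with known coding theorems, they give the optimal block error exponent at all rates between the critical rate and the capacity. For an $r$th power constraint with any $1<r<\infty$, we show that the optimal input consists of an explicit density on at most fifteen intervals and of finitely many mass points. The proofs turn the optimality conditions into an obstacle problem for the operator $1-d^2/dx^2$.
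\end{abstract}

\section{Introduction}

This paper concerns the memoryless additive channel with Laplace noise,
\begin{equation}\label{channel}
w(y\,|\,x)=\tfrac{\nu}{2}e^{-\nu|y-x|},
\end{equation}
whose input blocks obey $\frac1n\sum_{j}|x_j|^r\le s^r$ for some $r\ge1$. Only the product $\nu s$ matters, so we take $\nu=1$ throughout.

Consider first the usual power constraint, $r=2$. Shannon's upper bound \cite{Shannon48} replaces the channel output by a Gaussian variable of the same power and gives
\begin{equation}\label{sub2}
C\le\tfrac12\ln\big(1+\tfrac{s^2}{2}\big)+\tfrac12\ln\tfrac{\pi}{e}.
\end{equation}
For $r=1$ the same idea gives $C\le\ln(1+s)$. The loss in (\ref{sub2}) has a simple cause. A density $p$ is an output density of (\ref{channel}) exactly when $p-p''\ge0$, and then $p-p''$ is the input distribution. A Gaussian density violates this inequality in its tails. Taking the inequality into account, we prove that for $r=2$ and every $s>0$
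\begin{equation}\label{cap2}
C=\min_{b>0}\Big\{\ln S(b)+\frac{s^2+2}{2(1+b)}\Big\}-1,
\qquad
S(b)\triangleq e^{-\frac{b^2}{2(1+b)}}+\int_0^b e^{-\frac{y^2}{2(1+b)}}dy .
\end{equation}
The optimal output is Gaussian on $[-b,b]$ and has Laplace tails. The optimal input has a density on $(-b,b)$ and two mass points, at $\pm b$. For $r=1$ the optimal input has three mass points, separated by two gaps, and exponential tails. Under the peak constraint $|x_j|\le s$, which we denote by $r=\infty$, we prove that
\begin{equation}\label{capinf}
C=\ln(s+\kappa_0)-1\qquad\text{for all } s\ge\ell_0 ,
\end{equation}
where $\kappa_0\approx2.522$ and $\ell_0\approx1.934$ are given by two elementary equations. For $s\le\ell_0$ the three inputs $0,\pm s$ suffice.

Our starting point is the work of Tridenski and Somekh-Baruch \cite{TSB}, who carried Shannon's upper bound over to the error exponent of generalized Gaussian channels. Two of their three explicit bounds \cite[Theorems~2 and~4]{TSB} concern the channel (\ref{channel}), with $r=1$ and $r=2$. They vanish at the respective Shannon upper bounds on $C$, and the second is infinite at rates below $\frac12\ln\frac\pi e$. We solve the underlying optimization over all input and output distributions, for every value $\rho\ge0$ of Gallager's parameter. The capacity is the case $\rho=0$. The outcome is the sphere-packing exponent itself. It equals the optimal error exponent above the critical rate, and, with a sufficiently large fixed list size, at any given rate in $(0,C)$. We do not determine the exponent of ordinary decoding below the critical rate.

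To our knowledge, the capacity of the Laplace channel under these constraints was previously known only through bounds and as an infinite-dimensional optimization. Bounds for generalized Gaussian noise appear in \cite{Dytso17,Narayanan22}, and for symmetric log-concave noise in \cite{MNT}. Fahs and Abou-Faycal \cite[Theorem~7]{Fahs} showed that the optimal input is bounded when $r>1$. The discreteness theorems of \cite{Smith,Tchamkerten,Fahs} assume an analytic noise density, and our results show that their conclusion fails for Laplace noise. Exact capacities are known for a few other additive noises, such as one-sided exponential noise with nonnegative inputs and a mean constraint \cite{Verdu}. The closest result is that of Zhang \cite{Zhang}, who found the capacity for uniform noise under a power constraint by using a linear identity satisfied by all output densities. Here the output densities satisfy an inequality, and the main task is to find where it is active.

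Several of our tools are known. The coding theorems are Gallager's \cite{Gallager} and Nakibo\u{g}lu's \cite{NakSPB}. Our optimality condition is a rescaled form of the usual Kuhn--Tucker condition \cite{Gallager,Smith,NakAug}, and for $\rho>0$ it has the form of an equilibrium problem of nonlinear potential theory \cite{AH}. Inversion of the Laplace kernel by a differential operator was used by Tan and Yao \cite{TanYao} to evaluate rate-distortion functions under absolute error.

Sections~\ref{System} and~\ref{Defs} set up the model and the obstacle problem. Section~\ref{Main} contains a general theorem and the three explicit cases, each with its proof. The lemmas behind the general theorem come afterwards: existence and uniqueness in Section~\ref{Exist}, the shape of the support in Section~\ref{Support}, and the coding bounds in Section~\ref{Coding}.

\section*{Notation}

Logarithms are natural. We write $*$ for convolution, $\delta_x$ for the unit mass at $x$, $\supp\mu$ for the closed support of a measure, and $t_+=\max\{t,0\}$. Measures are nonnegative unless called signed. Second derivatives of nonsmooth functions are taken as distributions. The R\'enyi divergence of order $\alpha\in(0,1)$ is $D_\alpha(p\|q)=\frac{1}{\alpha-1}\ln\int p^\alpha q^{1-\alpha}$, and $D_1$ is the Kullback--Leibler divergence. The parameters $\rho\ge0$ and $\alpha\in(0,1]$ are always related by
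\[
\alpha=1/(1+\rho).
\]
An explicit expression with $\rho$ in a denominator is read at $\rho=0$ as its limit. For example, $(1+\rho t)_+^{1/\rho}$ then means $e^t$.

\section{Communication system}\label{System}

Let $k(x)\triangleq\frac12e^{-|x|}$. The channel is memoryless, with transition density $w_x(y)\triangleq k(y-x)$. Fix $1\le r\le\infty$ and $s>0$. A code of length $n$ and rate $R$ has $M=\lfloor e^{nR}\rfloor$ equiprobable codewords ${\bf x}\in\RR^n$, each of which satisfies
\begin{equation}\label{constraint}
\frac1n\sum_{j=1}^n|x_j|^r\le s^r\quad(r<\infty),\qquad\qquad \max_j|x_j|\le s\quad(r=\infty).
\end{equation}
The decoder outputs a list of $L$ messages, and errs if the transmitted message is not on the list. Ordinary decoding is the case $L=1$. Let $P_e(n,R,L)$ be the infimum of the error probability over all such codes and decoders.

\section{Definitions}\label{Defs}

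An input distribution $P$ is \emph{admissible} if $\EE_P|X|^r\le s^r$, or, when $r=\infty$, if it is carried by $[-s,s]$. The Augustin capacity \cite{NakAug} and the sphere-packing exponent are
\begin{equation}\label{aug}
C_\rho\triangleq\sup_{P\ \mathrm{admissible}}\ \inf_Q\int D_\alpha(w_x\|Q)\,P(dx),
\qquad
\Esp(R)\triangleq\sup_{\rho\ge0}\rho\,(C_\rho-R),
\end{equation}
where $Q$ ranges over probability densities. Thus $C\triangleq C_0$ is the Shannon capacity, and $C_\rho$ is nonincreasing in $\rho$. The critical rate for list size $L$ is
\[
R_L\triangleq\inf\Big\{R>0:\ \Esp(R)=\sup_{0\le\rho\le L}\rho\,(C_\rho-R)\Big\}.
\]

Let $\cL h\triangleq h-h''$, so that $\cL k=\delta_0$. We use three elementary properties.
\begin{itemize}
\item[(P1)] If a continuous function $h$ and the signed measure $\cL h$ grow at most polynomially, then $h=k*\cL h$. If $\varphi$ is continuous and grows at most polynomially, then $u=k*\varphi$ is twice continuously differentiable, $\cL u=\varphi$, and
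\begin{equation}\label{onesided}
u(x)+u'(x)=\int_0^\infty e^{-t}\varphi(x+t)\,dt .
\end{equation}
\item[(P2)] If $\mu\neq0$ is a finite measure, then $f=k*\mu$ is positive and vanishes at infinity, $\ln f$ is $1$-Lipschitz, and $\cL f=\mu$. Also $\mu(\{x\})\le2f(x)$ and $\mu([x,x+1])\le2ef(x)$.
\item[(P3)] (Maximum principle.) Let $h$ be continuous on $[a,b]$, with $\cL h\ge0$ in $(a,b)$. If $h\ge0$ at both ends, then $h\ge0$ on $[a,b]$. If $h>0$ at both ends, then $h>0$ on $[a,b]$.
\end{itemize}
For (P3), note that $h$ is concave wherever it is negative. The strict version follows by subtracting a small multiple of $\cosh x$.

Define the increasing function $\Phi$ and the power mean $\cM f$ by
\[
\Phi(t)\triangleq\frac{t^\rho-1}{\rho},\qquad \cM f\triangleq(k*f^\rho)^{1/\rho}.
\]
For $\rho=0$ these are $\ln t$ and $\exp(k*\ln f)$. In all cases $\Phi(t)\ge\ln t$ and $\Phi(\cM f)=k*\Phi(f)$. By (P2), $|\Phi(f(y))|=O(1+|y|)$ when $f=k*\mu$.

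Let $I$ be $\RR$ or an interval $[-A,A]$, and let $\lambda\ge0$. A \emph{solution of the obstacle problem on $I$} is a finite measure $\mu\ne0$ on $I$ for which $f=k*\mu$ satisfies
\begin{equation}\label{obstacle}
\cM f(x)\ge e^{-\lambda|x|^r}\quad\text{for all }x\in I,\qquad\text{with equality on }\supp\mu .
\end{equation}
Equivalently, the function
\[
V\triangleq k*\Phi(f)-\gamma,\qquad \gamma(x)\triangleq\Phi\big(e^{-\lambda|x|^r}\big),
\]
is nonnegative on $I$ and zero on $\supp\mu$. For $r<\infty$ we always take $\lambda>0$. For $r=\infty$ we take $I$ bounded and read $\lambda|x|^r$ as $0$.

With a solution we associate the number
\begin{equation}\label{Z}
Z\triangleq\int f^{1+\rho}=\int (k*f^\rho)\,d\mu=\int e^{-\rho\lambda|x|^r}\mu(dx),
\end{equation}
an output density $Q^*$, and an input distribution $P^*$:
\begin{equation}\label{PQ}
Q^*(y)\triangleq\frac{\alpha f(\alpha y)^{1+\rho}}{Z},
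\qquad
X\sim P^*\ \iff\ \alpha X\sim\frac{e^{-\rho\lambda|x|^r}\mu(dx)}{Z}.
\end{equation}
For $\rho=0$ these are simply $f/Z$ and $\mu/Z$.

Finally, for $r<\infty$ and $x>0$ let
\begin{equation}\label{F}
F(x)\triangleq e^{-\lambda x^r}\big(1+\rho\beta(x)\big)_+^{1/\rho},
\qquad
\beta(x)\triangleq\lambda r(r-1)x^{r-2}-\rho\lambda^2r^2x^{2r-2}.
\end{equation}
Differentiation gives $\cL\gamma=\Phi(F)$ where $F>0$, and $\cL\gamma\le-1/\rho<\Phi(f)$ where $F=0$. Hence
\begin{equation}\label{sign}
\cL V=\Phi(f)-\cL\gamma\quad\text{has the same sign as }f-F\text{ on }(0,\infty).
\end{equation}

\section{Main results}\label{Main}

Theorem~\ref{T1} covers all $r$. Its proof uses Lemmas~\ref{Lbounds}--\ref{Lcoding} of Sections~\ref{Exist}--\ref{Coding}. Theorems~\ref{T2}, \ref{T3} and~\ref{T4} then solve the obstacle problem for $r=1$, $2$ and $\infty$.

\bigskip
\begin{thm}[Capacity and error exponent]\label{T1}
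{\em Let $s>0$ and $\rho\ge0$.

(a) Let $1\le r<\infty$. For each $\lambda>0$ the obstacle problem on $\RR$ has a unique solution, and, with $Z=Z(\lambda)$,
\begin{equation}\label{master}
C_\rho=\min_{\lambda>0}\big\{\ln Z(\lambda)+\lambda\alpha^{r-1}s^r\big\}-H_\rho,
\qquad H_\rho\triangleq\ln2+\frac{\ln(1+\rho)}{\rho}.
\end{equation}
There is a $\lambda$ with $\EE_{P^*}|X|^r=s^r$. Any such $\lambda$ attains the minimum, and its $P^*$ attains the supremum in (\ref{aug}).

For $r=\infty$ the problem on $[-\alpha s,\alpha s]$ has a unique solution, $C_\rho=\ln Z-H_\rho$, and $P^*$ attains the supremum. In both cases, for $\rho=0$ this $P^*$ is the only capacity-achieving input.

(b) Let $1<r<\infty$. The support of the solution $\mu$ is symmetric and is a union of at most $15$ compact intervals, some of which may be points. Apart from possible mass points at their endpoints and at $0$, the measure $\mu$ has the density $(\cL F)(|x|)$ on these intervals. The total probability of the mass points of the optimal input in (a) tends to $0$ as $s\to\infty$.

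(c) Let $1\le r\le\infty$ and $L\ge1$. Then $R_L\le C_L<C$ and $C_L\le s/L$, and for $R_L<R<C$
\[
\lim_{n\to\infty}-\tfrac1n\ln P_e(n,R,L)=\Esp(R)=\sup_{0\le\rho\le L}\rho\,(C_\rho-R).
\]
For every $0<R<C$ the upper limit is at most $\Esp(R)$, and $\Esp(R)\le s$.}
\end{thm}
\bigskip

\begin{pf}
(a) Existence and uniqueness are proved in Lemma~\ref{Lexist}. Fix a solution. Any probability density can be written as $Q(y)=\alpha h(\alpha y)^{1+\rho}/Z$ with $\int h^{1+\rho}=Z$. Since $w_x(y)^\alpha=2^{1-\alpha}k(\alpha y-\alpha x)$, a change of variables gives
\begin{equation}\label{div}
D_\alpha(w_x\|Q)=\ln Z-H_\rho-(1+\rho)\ln\cM h(\alpha x).
\end{equation}
For $\rho=0$ this holds because the noise has entropy $H_0=\ln 2e$. With $h=f$, condition (\ref{obstacle}) becomes
\begin{equation}\label{kkt}
D_\alpha(w_x\|Q^*)\le\ln Z-H_\rho+\lambda\alpha^{r-1}|x|^r\qquad(\alpha x\in I),
\end{equation}
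with equality on $\supp P^*$. The last term is absent when $r=\infty$. Averaging over an admissible $P$ shows that $C_\rho$ is at most the asserted expression, for every $\lambda$.

If $r<\infty$, use Lemma~\ref{Lmoment} to choose $\lambda$ with $\EE_{P^*}|X|^r=s^r$. Then $P^*$ is admissible, and the average of (\ref{kkt}) under $P^*$ equals the asserted value. It remains to show that $Q^*$ attains the infimum in (\ref{aug}) for $P^*$. For $\rho=0$ this holds because $Q^*=k*P^*$. For $\rho>0$, by (\ref{div}), Jensen's inequality and H\"older's inequality,
\begin{align*}
\int\big[D_\alpha(w_x\|Q^*)-D_\alpha(w_x\|Q)\big]P^*(dx)
&=\frac{1+\rho}{\rho}\int\ln\Big(\frac{k*h^\rho}{k*f^\rho}\Big)\frac{k*f^\rho}{Z}\,d\mu\\
&\le\frac{1+\rho}{\rho}\ln\Big(\frac1Z\int fh^\rho\Big)\le0 .
\end{align*}
For $\rho=0$, (\ref{kkt}) also shows that the mutual information of an admissible $P$ is at most $C-D_1(k*P\|Q^*)$. An optimal $P$ therefore has $k*P=Q^*$, and so $P=\cL Q^*=P^*$.

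(b) The description of $\mu$ is Lemma~\ref{Lsupport}. There are at most $31$ mass points, and each has $\mu$-mass at most $2e$ by (P2) and Lemma~\ref{Lbounds}(i). Their total probability is thus at most $62e/Z$. Lemma~\ref{Lbounds}(iii) gives $\alpha s\le\lambda^{-1/(r-1)}$. Hence $\lambda\to0$ as $s\to\infty$, and $Z\to\infty$ by Lemma~\ref{Lbounds}(iv).

(c) Since $w_x\ge e^{-|x|}w_0$, we have $\rho D_\alpha(w_x\|w_0)\le|x|$. Therefore
\begin{equation}\label{rhoC}
\rho\,C_\rho\le s,
\end{equation}
which gives $C_L\le s/L$ and $\Esp\le s$. If $R\ge C_L$, the terms of $\Esp(R)$ with $\rho>L$ are nonpositive, so $R_L\le C_L$. The optimal $P^*$ for $\rho=L$ is symmetric and differs from $\delta_0$. (For $r=\infty$, a solution carried by $\{0\}$ would have $\cM f(x)<\cM f(0)=1$ for $x\ne0$.) So $Q=k*P^*$ differs from every $w_x$, and
\[
C_L\le\int D_\alpha(w_x\|Q)\,dP^*<\int D_1(w_x\|Q)\,dP^*\le C .
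\]
The equality that defines $R_L$ persists when $R$ increases, because the terms with $\rho>L$ decrease faster than the others. The remaining claims now follow from Lemma~\ref{Lcoding}.
\end{pf}

\begin{thm}[Case $r=1$]\label{T2}
{\em Let $r=1$, $\rho\ge0$ and $0<\lambda<\lambda_*\triangleq\min\{1,1/\rho\}$, so that $F(x)=(1-\rho^2\lambda^2)^{1/\rho}e^{-\lambda x}$. For $a>0$ and $-1<\eta<\lambda$ put
\begin{equation}\label{f1}
f(x)=\begin{cases}F(a)\big[\cosh(a-|x|)+\eta\sinh(a-|x|)\big],&|x|\le a,\\ F(|x|),&|x|>a.\end{cases}
\end{equation}
Exactly one such pair $(a,\eta)$ satisfies
\begin{equation}\label{eq1}
\int_0^a\big[\Phi(f)-\Phi(F)\big]e^{x}dx=\int_0^a\big[\Phi(f)-\Phi(F)\big]e^{-x}dx=\lambda ,
\end{equation}
and for this pair $\mu=\cL f$ solves the obstacle problem. For every $s>0$,
\[
C_\rho=\min_{0<\lambda<\lambda_*}\Big\{\ln\Big(2\int_0^af^{1+\rho}+\frac{2\alpha}{\lambda}F(a)^{1+\rho}\Big)+\lambda s\Big\}-H_\rho .
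\]
The optimal input $P^*$ has mass points at $0$ and $\pm a/\alpha$, no other mass in between, and a density proportional to $e^{-\lambda|x|}$ on $|x|>a/\alpha$.}
\end{thm}
\bigskip

\begin{pf}
Let $\Delta\triangleq\Phi(f)-\Phi(F)$ on $[0,a]$. On this interval $f=A_1e^{-x}+A_2e^x$, where $A_1>0$ and $0<A_2<F(a)e^{-a}$. The ratio $f/F$ is therefore strictly convex. At $x=a$ it equals $1$ and has slope $\lambda-\eta>0$. So there is $x_0\in[0,a)$ such that
\begin{equation}\label{pattern}
\Delta>0\ \text{ on }[0,x_0),\qquad \Delta<0\ \text{ on }(x_0,a).
\end{equation}

{\em A root of (\ref{eq1}) gives a solution.} As $\lambda>0$, (\ref{eq1}) forces $x_0>0$. Then $f(0)>F(0)>f(a)$, and convexity gives $f'(0+)<0$. Thus $\cL f$ consists of the positive masses $-2f'(0+)$ at $0$ and $(\lambda-\eta)F(a)$ at $\pm a$, and of the density $(1-\lambda^2)F(|x|)$ on $|x|>a$.

Since $\gamma'(0\pm)=\mp\lambda$, we have $\cL V=\Delta(|x|){\bf 1}_{|x|<a}-2\lambda\delta_0$. By (P1) and (\ref{eq1}),
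\[
V(0)=\int_0^a\Delta e^{-y}dy-\lambda=0,\qquad
V(x)=e^{-x}\Big(\int_0^a\Delta\cosh y\,dy-\lambda\Big)=0\quad(x\ge a).
\]
In particular $V(a)=V'(a)=0$, so $V(x)=-\int_x^a\sinh(y-x)\Delta(y)\,dy$ on $(0,a]$. This is positive on $[x_0,a)$ by (\ref{pattern}). On $(0,x_0)$ we have $\cL V>0$, and (P3) gives $V\ge0$ there. Hence (\ref{obstacle}) holds. Uniqueness of the solution implies uniqueness of $(a,\eta)$.

{\em A root exists.} Fix $a>0$. The integral $\int_0^a\Delta\sinh x\,dx$ is strictly increasing in $\eta\in[-1,\lambda]$. It is negative at $\eta=-1$ and positive at $\eta=\lambda$, because
\[
e^{-z}<e^{\lambda z}<\cosh z+\lambda\sinh z\qquad(z>0).
\]
So it vanishes at a unique $\eta(a)\in(-1,\lambda)$, which is continuous in $a$. With this $\eta$, the two integrals in (\ref{eq1}) have a common value $G(a)$. The function $G$ is continuous, and $G(0+)=0$. It suffices to show that $G(a)\to\infty$ as $a\to\infty$.

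Suppose that $A_1$ stays bounded along a sequence $a\to\infty$. Since
\[
f(x)/F(x)\le A_1e^{-(1-\lambda)x}/F(0)+e^{-(1+\lambda)(a-x)},
\]
there is a constant $K$ with $f\le F/2$ on $[K,a-K]$. On that interval $\Delta\le\Phi(\tfrac12)F^\rho=-c\,e^{-\rho\lambda x}$ for a constant $c>0$. Also, $\Delta$ is bounded above on $[0,K]$, and $\Delta\le0$ on $[a-K,a]$ by (\ref{pattern}). As $\rho\lambda<1$, we get $\int_0^a\Delta\sinh x\,dx\to-\infty$, a contradiction. Therefore $A_1\to\infty$. Finally, $\Delta\ge\ln f\ge\ln A_1-x$ because $F\le1$, and so $G(a)\ge(1-e^{-a})\ln A_1-1\to\infty$.

{\em The remaining values of $\lambda$.} For $\lambda\ge\lambda_*$ take $f=(1+\rho)^{1/\rho}e^{-|x|}$. Then $V(0)=0$, and by (\ref{onesided})
\[
V+V'=\rho^{-1}\big[e^{-\rho x}-(1-\rho\lambda)e^{-\rho\lambda x}\big]\ge0\qquad(x>0).
\]
So $V\ge0$, and the solution is carried by $\{0\}$. Hence the $\lambda$ that meets the constraint in Theorem~\ref{T1}(a) is below $\lambda_*$, and (\ref{master}) gives the formula.
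\end{pf}

\begin{thm}[Case $r=2$]\label{T3}
{\em Let $r=2$ and $\rho\ge0$. For $0<v<\min\{1,1/\rho\}$ put
\[
\lambda=\tfrac12(1-v)(1-\rho v),\qquad b=\frac{v}{2\lambda},\qquad
F(x)=e^{-\lambda x^2}\big(1+2\rho\lambda-4\rho^2\lambda^2x^2\big)_+^{1/\rho}.
\]
The solution of the obstacle problem is $\mu=\cL f$, where $f(x)=F(x)$ for $|x|\le b$ and $f(x)=F(b)e^{b-|x|}$ for $|x|>b$. For every $s>0$,
\begin{equation}\label{C2}
C_\rho=\min_{v}\Big\{\ln\Big(2\int_0^bF^{1+\rho}+2\alpha F(b)^{1+\rho}\Big)+\alpha\lambda s^2\Big\}-H_\rho .
\end{equation}
The optimal input $P^*$ has a positive density on $|x|<b/\alpha$, mass points at $\pm b/\alpha$, and no other mass.

In particular, the capacity is (\ref{cap2}). The minimum there is attained at the unique $b>0$ with
\begin{equation}\label{power}
s^2=b-1+e^{-\frac{b^2}{2(1+b)}}/S(b),
\end{equation}
and the capacity-achieving input is
\[
P^*(dx)=\frac{e^{-\frac{x^2}{2(1+b)}}}{2S(b)}
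\left[\Big(1+\frac1{1+b}-\frac{x^2}{(1+b)^2}\Big){\bf 1}_{|x|<b}\,dx+\frac{\delta_b(dx)+\delta_{-b}(dx)}{1+b}\right].
\]}
\end{thm}
\bigskip

\begin{pf}
The choice of $\lambda$ and $b$ gives
\begin{equation}\label{match}
1+2\rho\lambda-4\rho^2\lambda^2b^2=(1+\rho)(1-\rho v)>0 .
\end{equation}
So $F$ is positive, even and log-concave on $[-b,b]$. The function $\theta=-F'/F$ is odd and increasing there, and by (\ref{match})
\[
\theta(b)=v+\frac{2\rho v(1-v)}{1+\rho},\qquad
1-\theta(b)=\frac{(1-v)\big[(1-\rho v)+\rho(1-v)\big]}{1+\rho}>0 .
\]
Thus $\cL f$ has the positive density $F(1+\theta'-\theta^2)$ on $(-b,b)$, the positive masses $F(b)(1-\theta(b))$ at $\pm b$, and no other mass.

Let $x=b+z$ with $z\ge0$, and let $c=(1-\rho v)e^{-\rho\lambda b^2}$. For $u=k*\Phi(f)$, (\ref{onesided}) and (\ref{match}) give
\[
u+u'=\frac{c\,e^{-\rho z}-1}{\rho}.
\]
Since $1-2\rho\lambda x=(1-\rho v)(1-\rho(1-v)z)$, we also have
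\[
\gamma+\gamma'=\frac{c\,\big(1-\rho(1-v)z\big)e^{-\rho(vz+\lambda z^2)}-1}{\rho}.
\]
Subtracting, and using $1-t\le e^{-t}$, we obtain
\begin{equation}\label{VV}
V+V'=\frac c\rho\Big[e^{-\rho z}-\big(1-\rho(1-v)z\big)e^{-\rho(vz+\lambda z^2)}\Big]\ge0,
\end{equation}
with equality at $z=0$. (For $\rho=0$ the right side is $\lambda z^2$.) On $[-b,b]$ the even function $V$ satisfies $\cL V=0$, so it is a multiple of $\cosh x$. This multiple is zero because $V(b)+V'(b)=0$. By (\ref{VV}), $e^xV(x)$ is nondecreasing for $x\ge b$, and so $V\ge0$. This proves (\ref{obstacle}).

As $v$ runs through its range, $\lambda$ runs through $(0,\frac12)$. For $v=0$ the same calculation gives a solution carried by $\{0\}$ with $\lambda=\frac12$, and it remains a solution for all larger $\lambda$. So the $\lambda$ that meets the constraint is below $\frac12$, and (\ref{C2}) follows from (\ref{master}).

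For $\rho=0$ we have $v=b/(1+b)$, $2\lambda=1/(1+b)$, $\theta(x)=x/(1+b)$ and $Z=2e^{2\lambda}S(b)$. This gives (\ref{cap2}) and the formula for $P^*$. Integration by parts gives
\[
\int y^2Q^*(y)\,dy=1+b+e^{-\lambda b^2}/S(b).
\]
The noise has variance $2$, so $\EE_{P^*}X^2=s^2$ is the equation (\ref{power}). Its root is unique because the capacity-achieving input is unique.
\end{pf}

\begin{thm}[Case $r=\infty$]\label{T4}
{\em Let $r=\infty$ and $\rho\ge0$. For $m,\ell>0$ put
\[
\varphi(z)=\frac{\cosh(z-m)}{\cosh m}\quad(0\le z\le\ell),\qquad \varphi(z)=\varphi(\ell)e^{\ell-z}\quad(z>\ell).
\]
Exactly one pair $(m,\ell)=(m_\rho,\ell_\rho)$ of positive numbers satisfies
\begin{equation}\label{eqinf}
\int_0^\infty e^{-z}\Phi(\varphi(z))\,dz=0,\qquad\int_0^\ell\sinh(\ell-z)\Phi(\varphi(z))\,dz=0 .
\end{equation}
For this pair let $\kappa_\rho=\int_0^\infty\varphi^{1+\rho}-\ell_\rho$. If $\alpha s\ge\ell_\rho$, then
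\[
C_\rho=\ln\Big(\frac{s}{1+\rho}+\kappa_\rho\Big)-\frac{\ln(1+\rho)}{\rho}.
\]
In this case $P^*$ consists of a uniform density on $|x|\le s-\ell_\rho/\alpha$ and of mass points at the ends of this interval and at $\pm s$.

If $0<\alpha s\le\ell_\rho$, then $P^*=p\,\delta_0+\frac{1-p}2(\delta_s+\delta_{-s})$ for some $0\le p<1$, so the supremum in (\ref{aug}) is a maximum over the single parameter $p$.}
\end{thm}
\bigskip

\begin{pf}
Let $\mu$ be the solution on $[-A,A]$, where $A=\alpha s$. Here $V=k*\Phi(f)$.

{\em The support.} At a point of $\supp\mu$ inside $(-A,A)$, the function $V$ has a local minimum equal to $0$. So $\cL V\le0$ there, that is, $f\le1$. Suppose that two such points bound an open interval that carries no mass. On it $f$ is strictly convex, so $f<1$ and $\cL V<0$. By (P3), $V\le0$ on the interval. Then $V=0$ on it, which contradicts $\cL V<0$. Hence $\supp\mu\cap(-A,A)$ is empty or is a symmetric interval.

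If $A\notin\supp\mu$, or if $\supp\mu=[-A,A]$, then $f\le1$ everywhere and $f<1$ outside $[-A,A]$. This would give $V<0$. The support is therefore $\{\pm A\}$, or $\{\pm A\}\cup[-b,b]$ with $0\le b<A$. If it has at most three points, then (P2) and Lemma~\ref{Lbounds}(i),(iv) give $2A\le Z=\mu(\RR)\le6e$. So the case $b>0$ occurs for large $A$.

{\em If $b>0$, then (\ref{eqinf}) has a root with $\ell=A-b$.} On $[-b,b]$ we have $V=0$ and $f=1$. On $(b,A)$ the function $f$ is a positive combination of $e^x$ and $e^{-x}$. Thus $f(b+z)=\varphi(z)$ for all $z\ge0$, with some real $m$. From $V(b)=V'(b)=0$ and (\ref{onesided}) we get the first equation in (\ref{eqinf}), and also
\begin{equation}\label{Vgap}
V(b+z)=-\int_0^z\sinh(z-t)\Phi(\varphi(t))\,dt\qquad(0\le z\le\ell).
\end{equation}
The second equation is $V(A)=0$. It forces $m>0$, since otherwise $\varphi>1$ on $(0,\ell]$.

{\em A root gives a solution for every $A\ge\ell$.} Let $(m,\ell)$ be a positive root of (\ref{eqinf}), and put $b=A-\ell\ge0$. Let $f=1$ on $[-b,b]$ and $f(x)=\varphi(|x|-b)$ elsewhere. Then $\cL f$ has density $1$ on $(-b,b)$, masses $\tanh m$ at $\pm b$, and masses $\varphi(\ell)(1+\tanh(\ell-m))$ at $\pm A$. On $[-b,b]$ the function $V$ is a multiple of $\cosh x$, and the multiple is zero by the first equation. So (\ref{Vgap}) holds, and $V(A)=0$ by the second equation.

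The ratio $\cosh(z-m)/\cosh m$ is below $1$ for $0<z<2m$ and above $1$ for $z>2m$. The second equation thus implies $\ell>2m$. By (\ref{Vgap}), $V>0$ on $(b,b+2m]$. By (P3), $V\ge0$ on $[b+2m,A]$. So $\cL f$ is the solution on $[-A,A]$, and $Z=2(b+\int_0^\infty\varphi^{1+\rho})$.

Uniqueness of the solution for large $A$ implies uniqueness of the root. Theorem~\ref{T1}(a) now gives the claims for $A\ge\ell_\rho$. If $A\le\ell_\rho$, then $b>0$ is impossible, since it would give $A-b=\ell_\rho$.
\end{pf}

{\em Remark 1:} For $\rho=0$ the equations (\ref{eqinf}) are elementary. Let $d=\ell-m$ and $\operatorname{gd}t=\arctan(\sinh t)$. Integrating by parts and using $(e^{\pm t}\mp\operatorname{gd}t)'=e^{\pm t}\tanh t$, we turn them into
\[
\operatorname{gd}m+\operatorname{gd}d=e^m,\qquad \ln\frac{\cosh d}{\cosh m}=1-e^{-d}\cosh m .
\]
Also $\kappa_0=(e^d+\sinh m)/\cosh m-m-d$. Numerically $m\approx0.443$ and $d\approx1.491$, which gives the constants in (\ref{capinf}).

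{\em Remark 2:} The capacity-achieving outputs in Theorems~\ref{T2} and~\ref{T3} are not a Laplace density and not a Gaussian density, respectively. So for every $s>0$ the capacity is strictly below the Shannon upper bound, which is the rate at which the corresponding bound of \cite{TSB} vanishes. For example, with $r=2$ and $s=1$ we find $b\approx1.71$ and $C\approx0.261$ nats, against $0.275$ nats in (\ref{sub2}).

\section{Existence and uniqueness}\label{Exist}

This section supplies the facts about the obstacle problem that were used in Theorem~\ref{T1}(a).

\bigskip
\begin{lemma}[Bounds on a solution]\label{Lbounds}
{\em Every solution, on $\RR$ or on a bounded interval $I$, has the following properties.

(i) $f(x)\le e^{1-\lambda|x|^r}$ on $\supp\mu$, and $\mu(\RR)\ge2$.

(ii) If $r<\infty$ and $0<\epsilon\le\min\{\lambda,1\}$, then $f(x)\le e^{2-\epsilon|x|}$ on $\RR$.

(iii) If $r<\infty$, then $\lambda|x|^r\le|x|$ on $\supp\mu$.

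(iv) $Z\ge\int_Ie^{-(1+\rho)\lambda|x|^r}dx$.}
\end{lemma}
\bigskip

\begin{pf}
(i) By Jensen's inequality and (P2), $\ln\cM f\ge k*\ln f\ge\ln f-1$. This gives the first claim. The second follows from $1\le\cM f(0)\le\sup f\le\mu(\RR)/2$.

(ii) Let $h=e^{2-\epsilon|x|}$, so that $\cL h\ge0$. By (i) and $|x|^r\ge|x|-1$, we have $f\le h$ on $\supp\mu$. The difference $f-h$ vanishes at infinity. If it were positive somewhere, it would attain a positive maximum outside $\supp\mu$. Near that point $(f-h)''\ge f-h>0$, which is impossible.

(iii) Since $f(x+z)\ge e^{-|x|}f(z)$, we have $\cM f(x)\ge e^{-|x|}\cM f(0)\ge e^{-|x|}$.

(iv) By the inequality between power means, $Z=\int k*f^{1+\rho}\ge\int_I(\cM f)^{1+\rho}$.
\end{pf}

\begin{lemma}[Existence, uniqueness and continuity]\label{Lexist}
{\em The obstacle problem has exactly one solution on every interval $[-A,A]$, and also on $\RR$ if $r<\infty$ and $\lambda>0$. The solution is symmetric. On $\RR$, the moment $\EE_{P^*}|X|^r$ is a continuous function of $\lambda>0$.}
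\end{lemma}
\bigskip

\begin{pf}
{\em Uniqueness.} A solution has compact support or, by (P2) and Lemma~\ref{Lbounds}(ii), exponential tails. So Fubini's theorem applies to any two solutions, and gives
\[
\int\big(\Phi(f_1)-\Phi(f_2)\big)(f_1-f_2)=\int(V_1-V_2)\,d(\mu_1-\mu_2)=-\int V_1\,d\mu_2-\int V_2\,d\mu_1\le0 .
\]
As $\Phi$ is strictly increasing, $f_1=f_2$, and hence $\mu_1=\mu_2$. Symmetry follows by reflection.

{\em Existence on a bounded interval.} Let $\Psi(t)=\int_0^t\Phi$. We maximize
\[
J(\mu)=\int\gamma\,d\mu-\int\Psi(k*\mu)
\]
over finite measures on $I$. If $\mu$ has mass $t$, then $c_1te^{-|y|}\le(k*\mu)(y)\le c_2te^{-|y|}$, with positive constants depending only on $I$. By dominated convergence, $J$ is weakly continuous. Moreover, uniformly in $\mu$, the integral $\int\Psi(k*\mu)$ is at least $c_3t^{1+\rho}-t/\rho$ with $c_3>0$ if $\rho>0$, and equals $t\ln t+O(t)$ if $\rho=0$. So $J\to-\infty$ as $t\to\infty$, and a maximizer $\mu$ exists by weak compactness.

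The maximizer is nonzero, because $J(\delta_0)=-\int\Psi(k)>0=J(0)$. The bound $|\Phi(f(y))|=O(1+|y|)$ permits differentiation under the integral sign. The derivative of $J$ in the direction $\delta_x$ is $-V(x)$, so $V\ge0$ on $I$. The derivative along $(1+\tau)\mu$ at $\tau=0$ is $-\int V\,d\mu$, and it must vanish. Since $V$ is continuous, $V=0$ on $\supp\mu$.

{\em Existence on $\RR$ and continuity.} Let $\mu_j$ be solutions with parameters $\lambda_j\to\lambda>0$, either on $[-j,j]$ or on $\RR$. By Lemma~\ref{Lbounds} and (P2), their masses are at least $2$, and $\mu_j([x,x+1])\le2e^{3-\epsilon|x|}$ for a fixed $\epsilon>0$. A subsequence therefore converges weakly, and with all moments, to a measure $\mu\ne0$.

Along this subsequence $f_j\to f$ pointwise, and $|\Phi(f_j(y))|=O(1+|y|)$ uniformly in $j$. Since $k(x-y)\le e^{|x|}k(y)$, it follows that $V_j\to V$ locally uniformly. Hence $V\ge0$ on $\RR$. Every point of $\supp\mu$ is a limit of points of $\supp\mu_j$, so $V=0$ on $\supp\mu$. Thus $\mu$ is a solution on $\RR$. The intervals $[-j,j]$ give existence. The case $I=\RR$, together with uniqueness, gives continuity.
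\end{pf}

\begin{lemma}[Meeting the constraint]\label{Lmoment}
{\em Let $r<\infty$ and $I=\RR$. For every $s>0$ there is $\lambda>0$ with $\EE_{P^*}|X|^r=s^r$.}
\end{lemma}
\bigskip

\begin{pf}
As $\lambda\to\infty$, the moment tends to $0$ by Lemma~\ref{Lbounds}(iii). As $\lambda\to0$, we have $Z\to\infty$ by Lemma~\ref{Lbounds}(iv). By (P2) and Lemma~\ref{Lbounds}(ii), $\alpha X$ falls in any given unit interval with probability at most $2e^3/Z$. So the moment tends to infinity as $\lambda\to0$. The claim follows by continuity.
\end{pf}

\section{Support of the solution}\label{Support}

The idea of this section is that each gap in the support forces the explicit function $\cL F$ to be negative somewhere, while $\cL F$ can change sign only a bounded number of times.

\bigskip
\begin{lemma}[Number of intervals]\label{Lsupport}
{\em Let $1<r<\infty$, $\lambda>0$, and let $\mu$ be the solution on $\RR$. Then $\supp\mu$ is a union of at most $15$ compact intervals, possibly degenerate. In their interiors, away from $0$, we have $f(x)=F(|x|)$ and $\mu(dx)=(\cL F)(|x|)\,dx$.}
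\end{lemma}
\bigskip

\begin{pf}
{\em Zeros of $\cL F$.} Let $B=1+\rho\beta$. The function $B(x)/x^{2r-2}$ is decreasing, so $U=\{x>0:F(x)>0\}$ is an interval. On $U$, differentiation of (\ref{F}) gives
\[
B^2\,\frac{\cL F}{F}=B^2\big(1+\lambda r(r-1)x^{r-2}\big)-B\beta''+\rho(\beta')^2-\big(\beta'-\lambda rx^{r-1}B\big)^2 .
\]
The right side is a linear combination of the twelve powers
\[
1;\qquad x^{jr-2}\ \ (j=1,2);\qquad x^{jr-4}\ \ (1\le j\le4);\qquad x^{jr-6}\ \ (2\le j\le6).
\]
It is not identically zero: its leading term at infinity is $-\rho^4\lambda^6r^6x^{6r-6}$ if $\rho>0$, and $-\lambda^2r^2x^{2r-2}$ if $\rho=0$. By Rolle's theorem and induction, a nonzero combination of twelve real powers has at most eleven positive zeros. So $\cL F$ has at most eleven zeros in $U$.

{\em One gap.} At a point $x>0$ of $\supp\mu$, the function $V$ has a minimum equal to $0$, so $\cL V(x)\le0$. By (\ref{sign}),
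\begin{equation}\label{contact}
f\le F\quad\text{on }\supp\mu\cap(0,\infty).
\end{equation}
In particular, this set lies in $U$. Call $(a,b)$ a gap if $0<a<b$, both $a$ and $b$ are in $\supp\mu$, and $\mu((a,b))=0$.

Suppose that $f\le F$ throughout a gap. Then $\cL V\le0$ on it, and (P3) gives $V\le0$. So $V=0$ and $f=F$ on the gap, and $\cL F=\cL f=0$ on an interval, which is impossible. Hence $f-F$ has a positive maximum over $[a,b]$, at a point $\xi$ that is interior by (\ref{contact}). At this point $\cL(f-F)>0$ and $\cL f=0$. Thus every gap contains a point $\xi$ with
\[
f(\xi)>F(\xi),\qquad \cL F(\xi)<0 .
\]

{\em Several gaps.} Let $\xi_1<\xi_2$ be such points in two different gaps. If $\cL F\le0$ on $[\xi_1,\xi_2]$, then $\cL(f-F)=\mu-\cL F\ge0$ there, and (P3) gives $f>F$ on the whole interval. The interval contains a point of $\supp\mu$, so this contradicts (\ref{contact}). Therefore $\cL F$ is positive somewhere in $(\xi_1,\xi_2)$, and has at least two zeros there.

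It follows that $N$ gaps require $2(N-1)\le11$, so $N\le6$. Then $\supp\mu\cap(0,\infty)$ has at most seven components. The support is symmetric, and it is bounded by Lemma~\ref{Lbounds}(iii). Counting a possible component $\{0\}$, we get at most $15$ compact intervals. On their interiors $V=0$, so (\ref{sign}) gives the last claim.
\end{pf}

\section{Error exponent}\label{Coding}

It remains to connect $C_\rho$ with the error probability. We use two published results.

{\em Random coding} \cite[Theorem~5.6.1 and Problem~5.20]{Gallager}. If $M$ codewords are drawn independently from a distribution $P_n$, and the decoder lists the $L$ most likely ones, then for $0\le\rho\le L$ the expected error probability is at most
\begin{equation}\label{gal}
M^\rho\int\Big[\int\prod_{j=1}^nw_{x_j}(y_j)^{\alpha}\,P_n(d{\bf x})\Big]^{1+\rho}d{\bf y}.
\end{equation}

{\em Sphere packing} (the stationary case of \cite[Theorem~2]{NakSPB}). Consider a memoryless channel with a nonnegative additive cost, limited to $n\varrho$ per codeword. Let $A_\alpha(\varrho)$ be its Augustin capacity of order $\alpha$, defined as in (\ref{aug}) with finitely supported inputs of mean cost at most $\varrho$. Assume that $A_{1/2}(n\varrho)=O(\ln n)$. Then for each fixed $L$ and each $R$ with $A_{0+}(\varrho)<R<A_1(\varrho)$,
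\begin{equation}\label{spb}
\limsup_{n\to\infty}-\tfrac1n\ln P_e(n,R,L)\le\sup_{0<\alpha<1}\tfrac{1-\alpha}{\alpha}\big(A_\alpha(\varrho)-R\big).
\end{equation}

\bigskip
\begin{lemma}[Coding bounds]\label{Lcoding}
{\em For $1\le r\le\infty$, $L\ge1$ and $0<R<C$,}
\[
\sup_{0\le\rho\le L}\rho\,(C_\rho-R)\le\liminf_{n\to\infty}-\tfrac1n\ln P_e(n,R,L)\le\limsup_{n\to\infty}-\tfrac1n\ln P_e(n,R,L)\le\Esp(R).
\]
\end{lemma}
\bigskip

\begin{pf}
For the converse, take the cost $|x|^r$ and $\varrho=s^r$. If $r=\infty$, take instead the input set $[-s,s]$ with zero cost; the growth assumption is then trivial. For $r<\infty$, a mean cost of at most $ns^r$ implies $\EE|X|\le n^{1/r}s$. So the Shannon upper bound \cite[Eq.~(2)]{TSB} gives $A_{1/2}(n\varrho)\le\ln(1+n^{1/r}s)$, as required. Further, $A_1(\varrho)=C$ and $A_\alpha(\varrho)\le C_\rho$, and hence $A_{0+}(\varrho)=0$ by (\ref{rhoC}). Since $(1-\alpha)/\alpha=\rho$, the upper bound follows from (\ref{spb}).

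For achievability, fix $0<\rho\le L$ and take the optimal $P^*$ of Theorem~\ref{T1}(a). Let $r<\infty$, and put $t=\rho\lambda\alpha^r$. Let $P_n$ be the product distribution $(P^*)^n$ conditioned on
\[
ns^r-\sqrt n\le\sum_j|x_j|^r\le ns^r .
\]
All its codewords satisfy (\ref{constraint}). The distribution $P^*$ has all moments, and $\EE_{P^*}|X|^r=s^r$. By the central limit theorem, the conditioning event has probability at least some $c>0$ for large $n$. (If $|X|$ is constant, the probability is $1$.) Hence
\[
P_n(d{\bf x})\le c^{-1}e^{t\sqrt n}\prod_{j=1}^ne^{t(|x_j|^r-s^r)}P^*(dx_j).
\]
By (\ref{PQ}) and (\ref{master}),
\[
\int\Big[\int e^{t(|x|^r-s^r)}w_x(y)^\alpha P^*(dx)\Big]^{1+\rho}dy
=\int\Big[\frac{2^{1-\alpha}e^{-ts^r}f(\alpha y)}{Z}\Big]^{1+\rho}dy
=e^{-\rho C_\rho}.
\]
So (\ref{gal}) is at most $\exp\{-n\rho(C_\rho-R)+O(\sqrt n)\}$. For $r=\infty$ the same calculation applies with $P_n=(P^*)^n$ and without the factors that contain $t$.
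\end{pf}

\end{document}
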